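# Soft quasi-Newton at saddle points: Learning negative curvature at the Lanczos rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The soft quasi-Newton (soft QN) update of Berglund, Zhang and Johansson is positive definite and cannot see the sign of the curvature. We ask how long it takes to discover weak negative curvature from its own steps. With a normalized penalty and a fixed step-size, we prove that it does so at the accelerated rate of the Lanczos method. On any quadratic with a negative eigenvalue of relative size $\mu$, soft QN rescales a direction of negative curvature to constant size in $O(\mu^{-1/2}\log(1/(\mu\delta)))$ iterations, where $\delta$ is the initial overlap with the eigenvector. The objective then diverges geometrically, at a rate independent of the Hessian. The bound is dimension-free, allows singular Hessians, and is optimal among Krylov methods for small $\delta$. The escape guarantee extends to non-quadratic functions and to bounded gradient noise, with polynomial tolerances. We also show that with short steps soft QN overtakes saddle-free Newton, by leaving the saddle along the cone of zero curvature.

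**Keywords:** quasi-Newton methods; saddle points; negative curvature; acceleration; bounded noise

## 1. Introduction

Saddle points are a basic obstacle in non-convex optimization. Gradient descent almost never converges to a strict saddle [9], but it can stay close to one for a long time. If $\kappa$ is the norm of the Hessian divided by the modulus of its most negative eigenvalue, the delay is of order $\kappa$ up to logarithms [5].

One remedy is acceleration. The Lanczos method finds negative curvature in about $\sqrt\kappa$ Hessian-vector products [8]. The same rate is attained with gradients by tuned momentum methods [13, 6] and by dedicated negative curvature searches [1]. Another remedy is rescaling. Saddle-free Newton [3] multiplies the gradient by the inverse absolute value of the Hessian, and a truncated version leaves nondegenerate saddles at a geometric rate independent of their conditioning [14]. These Newton methods need second derivatives.

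Positive definite secant methods have been considered ill-suited to saddles, because they discard negative curvature [3]. Soft QN [2] instead treats it as positive. Its authors show one two-dimensional run in which it overtakes saddle-free Newton, and they list adapting the penalty to escape saddles as future work. Their convergence theory is for strongly convex functions. The secant penalty appeared earlier in preconditioned SGD [10], where isotropic probe directions lead to the inverse absolute Hessian. Structured versions of soft QN have recently been developed for deep learning [7]. We know of no published escape rate for such an update when it is driven only by the steps of the algorithm. The difficulty is that these steps may be almost orthogonal to the negative curvature.

In this paper, we show that soft QN provides both acceleration and rescaling. It uses one gradient per iteration, with no momentum, no curvature test and no knowledge of the negative eigenvalue. The proof follows an auxiliary vector along the search directions, which reduces the matrix dynamics to a positive $2\times2$ recursion. Theorem 3.2 gives the rate on quadratics, and Proposition 3.3 gives the lower bound. Theorem 3.4 proves the overtaking effect of [2] in a quadratic model. Theorems 4.3 and 4.4 treat noise and general smooth functions.

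## 2. Preliminaries: soft QN with a normalized penalty

Let $g_k$ be the possibly noisy gradient of $\phi:\mathbb R^n\to\mathbb R$ at $x_k$, and let $B_k=H_k^{-1}\succ0$. Soft QN sets
$$s_k=-\eta H_kg_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k .$$
We often drop the index $k$ and write $+$ for $k+1$. By [2, Theorem 3.1] and its proof, the update with penalty $\alpha>0$ is the positive definite solution of
$$H_++\alpha H_+yy^\top H_+=H+\alpha ss^\top, \tag{1}$$
and $\gamma:=1+\alpha y^\top H_+y$ satisfies $\gamma^2-\gamma=\alpha y^\top Hy+\alpha^2(s^\top y)^2$. The update is invariant under linear changes of variables [2].

Throughout, we fix $a,\eta\in(0,\frac14]$ and use the *normalized penalty*
$$\alpha_k=\frac{a}{s_k^\top B_ks_k}=\frac{a}{\eta^2G_k},\qquad G_k:=g_k^\top H_kg_k . \tag{2}$$
A related normalization is used in [7], where the step is scaled in the norm of $B_k$. Applying the Sherman–Morrison formula to both sides of (1) gives
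$$B_+=B-\frac{\tau}{G}gg^\top+\frac{t}{\eta^2G}yy^\top,\qquad \tau=\frac a{1+a}\le\frac15,\quad t=\frac a\gamma . \tag{3}$$

We write $\|z\|_H^2=z^\top Hz$. The letters $c,C$ denote positive constants that may change between occurrences. These and the constants in $O(\cdot)$ depend only on $a$ and $\eta$, and never on the dimension.

Fix a symmetric matrix $A$, and call a pair $(g,B)$ with $g\ne0$ a *state*. A step is *exact* if $y=As$, as happens on a noise-free quadratic with Hessian $A$. With
$$d=Hg,\qquad m=d^\top Ad/G,$$
an exact step reads
$$g_+=g-\eta Ad,\qquad B_+=B-\frac\tau Ggg^\top+\frac tG Add^\top A . \tag{4}$$

**Lemma 2.1.** *Let the eigenvalues of $HA$ lie in $[-\Lambda,\Lambda]$, where $\frac32\le\Lambda\le2$, and take an exact step.*

*(a) The eigenvalues of $H_+A$ lie in $[-\Lambda,\Lambda]$. Moreover,*
$$|m|\le2,\qquad 1\le\gamma\le2,\qquad \tfrac45B\preceq B_+\preceq2B,\qquad \tfrac18G\le G_+\le3G .$$
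*On a noise-free quadratic, the objective decreases by between $\frac34\eta G$ and $\frac54\eta G$.*

*(b) If all eigenvalues of $HA$ have modulus at least one, then so do those of $H_+A$.*

*Proof.* (a) We have $|m|\le\Lambda$ and $\gamma^2-\gamma\le a(1+a)\Lambda^2\le\frac5{16}\Lambda^2$. This implies $\gamma\le2$ and $\gamma\le\frac34\Lambda^2$. The bounds on $B_+$ and $G_+$ follow from (4), and the decrease equals $\eta G(1-\eta m/2)$.

Let $z=\pm1/\Lambda$ and $D=B-zA$. Since $0\preceq D\preceq2B$, Cauchy–Schwarz gives $D\succeq Ddd^\top D/(2G)$. For any vector $x$, put $\xi=g^\top x$ and $\zeta=d^\top Ax$. Then
$$G\,x^\top(B_+-zA)x\ge\tfrac12(\xi-z\zeta)^2+t\zeta^2-\tau\xi^2\ge\Big(\frac1{2+z^2/t}-\tau\Big)\xi^2 .$$
This is nonnegative because $\tau(2+z^2/t)=(2a+\gamma/\Lambda^2)/(1+a)\le1$.

(b) The hypothesis says that $H\succeq Y$ for $Y=\pm A^{-1}$. Since $Yy=\pm s$, Equation (1) gives
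$$Y+\alpha Yyy^\top Y\preceq H_++\alpha H_+yy^\top H_+ .$$
With $D=H_+-Y$ and $R=\frac12I+\alpha yy^\top H_+$, this reads $DR+R^\top D\succeq\alpha Dyy^\top D\succeq0$. The eigenvalues of $R$ are positive, so
$$D=\int_0^\infty e^{-\theta R^\top}(DR+R^\top D)e^{-\theta R}\,d\theta\succeq0. \qquad\square$$

## 3. The soft QN method on an indefinite quadratic

In this section, $\phi$ is a quadratic with Hessian $A$ and all gradients are exact.

### 3.1. A shifted linear system and its solution

The eigenvectors of $H_kA$ change in every iteration and are hard to follow. We follow instead a solution $(w,q)\in\mathbb R^n\times\mathbb R$ of
$$(A+\sigma B)w=qg \tag{5}$$
for a fixed shift $\sigma$. Such systems are familiar from trust-region methods [11]. Here, $w$ is used only in the analysis. Define
$$u=-g^\top w,\qquad r=u/G,\qquad W=w^\top Bw .$$
The next lemma shows that (5) can be maintained by moving $w$ along the search direction.

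**Lemma 3.1.** *Let the eigenvalues of $HA$ lie in $[-2,2]$, let $0<\sigma\le1$, and suppose that (5) holds. Set $w_+=w-\beta d$, where*
$$\beta=\frac{(\eta+\sigma t)q+\sigma(\eta\tau+\sigma t)r}{1+\sigma tm+\sigma\eta(1-\tau)} .$$
*After an exact step, $(A+\sigma B_+)w_+=q_+g_+$, where*
$$q_+=q+\sigma\tau r-\sigma(1-\tau)\beta . \tag{6}$$
*Furthermore,*
$$(1+\sigma tm)\beta=\sigma t(q+\sigma r)+\eta q_+,\qquad u_+/G=r+\eta(q+\sigma r)+(1-\eta m)\beta . \tag{7}$$
*If $\sigma$ is below a sufficiently small constant, then*
$$\begin{aligned}q_+&=(1+O(\sigma))\,q+\sigma\tau(1+O(\sigma))\,r,\\ u_+/G&=\eta(2-\eta m)(1+O(\sigma))\,q+(1+O(\sigma))\,r,\end{aligned} \tag{8}$$
*with coefficients independent of $q$ and $r$, and*
$$W_+-W\le G\big(Cq^2-\tfrac12\tau r^2\big). \tag{9}$$

*Proof.* Since $|tm|\le\frac12$, the denominator of $\beta$ is at least $\frac12$. Multiplying (5) by $d^\top$ gives $d^\top Aw=G(q+\sigma r)$. Hence, by (4),
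$$B_+w=Bw+\tau rg+t(q+\sigma r)Ad,\qquad B_+d=(1-\tau)g+tmAd .$$
With $q_+$ defined by (6), it follows that
$$(A+\sigma B_+)w_+=q_+g+\big[\sigma t(q+\sigma r)-(1+\sigma tm)\beta\big]Ad .$$
Our choice of $\beta$ makes the bracket equal to $-\eta q_+$. This proves the first claim and the first identity in (7).

Next, $g^\top w_+=-G(r+\beta)$ and $d^\top Aw_+=G(q+\sigma r-m\beta)$. These give the second identity in (7), as well as
$$(W_+-W)/G=-r^2+(1-\tau)(r+\beta)^2+t(q+\sigma r-m\beta)^2 .$$
Substituting $\beta=(\eta+O(\sigma))q+O(\sigma)r$ yields (8). It also bounds the last expression by $-\tau r^2+C(q^2+|qr|+\sigma r^2)$, and Young's inequality gives (9). $\square$

### 3.2. Soft QN learns negative curvature at an accelerated rate

**Theorem 3.2.** *There is a constant $\mu_0>0$ with the following property. Let the eigenvalues of $H_0A$ lie in $[-2,2]$, and suppose that*
$$H_0Av=-\mu v,\qquad 0<\mu\le\mu_0,\qquad v^\top B_0v=1,\qquad \delta:=(g_0^\top v)^2/G_0>0 .$$
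*Then, for every $k\ge C\mu^{-1/2}\log\frac1{\mu\delta}$,*
$$\lambda_{\min}(H_kA)\le-c,\qquad G_k\ge e^{ck}G_0,\qquad \phi(x_k)\le\phi(x_0)-e^{ck}G_0 .$$

The size restrictions only fix the scale of $H_0$. If $\|A\|\le L$, they hold for $H_0=(\mu_0/L)I$. No spectral gap is needed, and the other eigenvalues may be zero or arbitrarily small.

*Proof.* By rescaling $x$ and $g$ together, assume $G_0=1$. Apply Lemma 3.1 repeatedly with $\sigma=\mu$, starting from $q_0=0$ and $w_0=\pm v$. Choose the sign so that $u_0=\sqrt\delta$. By (8), $q_k\ge0$ and $u_k>0$ for all $k$. Hence $\beta\ge0$, and (6)–(7) give
$$u_+\ge u+\eta qG,\qquad q_+\le q+\mu r . \tag{10}$$

Let $S=qu=Gqr$. Multiplying the two lines of (8) gives
$$S_+\ge(1-C\mu)S+cG(q^2+\mu r^2).$$
The acceleration comes from the inequality $G(q^2+\mu r^2)\ge2\sqrt\mu\,S$, which holds whatever the value of $G$. For small $\mu_0$ it absorbs the term $C\mu S$, so
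$$S_+-S\ge cG(q^2+\mu r^2)\ge2c\sqrt\mu\,S . \tag{11}$$
In particular, $S_1\ge c\mu\delta$. The first index $k_1$ with $S_{k_1}\ge1$ is therefore at most $C\mu^{-1/2}\log\frac1{\mu\delta}$.

Comparing (9) with (11) shows that $W_+-W\le C(S_+-S)$. Thus
$$W_k\le1+CS_k\quad\text{for all }k,$$
and $W_k\le CS_k$ for $k\ge k_1$. By (5), $w_k^\top Aw_k=-S_k-\mu W_k\le-cW_k$ for these $k$. This proves the eigenvalue bound.

Cauchy–Schwarz gives $u^2\le GW$, that is, $r\le W/u$. For $k\ge k_1$ we obtain $r_k\le Cq_k$, and then (10) gives
$$u_{k+1}\ge(1+c)u_k,\qquad q_{k+1}\le(1+C\mu)q_k .$$
For small $\mu_0$, the ratio $u_k/q_k$ therefore grows by a fixed factor greater than one in each of these steps.

To bound its initial value, take $j=k_1-1$. Then
$$q_{k_1}\le q_j+r_j\le(S_j+W_j)/u_j\le C/u_0,$$
so $u_{k_1}/q_{k_1}\ge c\delta$. Consequently,
$$G_k=u_k/r_k\ge c\,u_k/q_k\ge c\,\delta\,e^{c(k-k_1)},\qquad k\ge k_1 .$$
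Each step decreases $\phi$ by at least $\frac34\eta G_k$. Enlarging the constant in the lower bound on $k$ gives the remaining claims. $\square$

### 3.3. Comparison with Krylov methods and with bounded penalties

Let $\phi(x)=\frac12x^\top Ax$. A Krylov method produces iterates $x_k=P_k(A)x_0$ with $\deg P_k\le k$. The class includes momentum methods, conjugate gradients, and soft QN with $H_0$ a multiple of $I$. The classical Chebyshev argument [12] gives the following bound.

**Proposition 3.3.** *Let $0<\mu\le\frac12$, $k\ge1$ and $H_0=I$. There is an instance with $\|A\|\le1$, $\lambda_{\min}(A)=-\mu$, $\phi(x_0)\le G_0/\mu$ and $\delta\ge\frac\mu2e^{-8k\sqrt\mu}$ on which every Krylov method has $\phi(x_k)\ge0$.*

*Proof.* Let $\lambda_0,\dots,\lambda_k$ be the extremal points of the degree-$k$ Chebyshev polynomial on $[\mu,1]$. Let $l_j$ be the values at $-\mu$ of the corresponding Lagrange basis polynomials. Their signs alternate, so
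$$\Theta:=\sum_j|l_j|=\cosh\Big(k\operatorname{arcosh}\frac{1+3\mu}{1-\mu}\Big)\le e^{4k\sqrt\mu}.$$
Take $A=\operatorname{diag}(\lambda_0,\dots,\lambda_k,-\mu)$. Give $x_0$ the squared coordinates $|l_j|/(\Theta\lambda_j)$ and $1/(\mu\Theta^2)$. For $\deg P\le k$, Cauchy–Schwarz gives
$$2\phi(P(A)x_0)=\frac1\Theta\sum_j|l_j|P(\lambda_j)^2-\frac1{\Theta^2}\Big(\sum_jl_jP(\lambda_j)\Big)^2\ge0 .$$
Finally, $\phi(x_0)\le\frac12$, $\mu\le G_0\le2$ and $\delta=\mu/(\Theta^2G_0)$. $\square$

Given a lower bound $\delta\le\mu^2/4$ on the overlap, any Krylov method thus needs order $\mu^{-1/2}\log\frac1{\mu\delta}$ iterations in the worst case to get below the saddle value. This matches Theorem 3.2.

The rate fails for bounded penalties. Take
$$A=\operatorname{diag}(\mu,-\mu),\qquad H_0=I,\qquad x_0=\epsilon\big(\sqrt{1-\delta},\sqrt\delta\big),\qquad \delta\le\tfrac14 .$$
If the $\alpha_k$ are bounded independently of $\epsilon$, then (1) shows that $H_k\to I$ for each fixed $k$ as $\epsilon\to0$. The rescaled iterates converge to those of gradient descent. These stay above the saddle value while $\big(\frac{1+\eta\mu}{1-\eta\mu}\big)^{2k}<\frac{1-\delta}\delta$, which is of order $\mu^{-1}\log(1/\delta)$ iterations.

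### 3.4. Comparison with saddle-free Newton

The experiment in [2, Figure 1] starts from the inverse absolute Hessian and uses short steps. We now consider this regime for $\phi(x)=\frac12x^\top Ax$ with $A$ invertible. Write $x_0=x^++x^-$ along the positive and negative eigenspaces of $A$, and let $\phi^\pm=|\phi(x^\pm)|$.

**Theorem 3.4.** *There is $\eta_0>0$, depending only on $a$, such that if $\eta\le\eta_0$, $H_0=|A|^{-1}$ and $\phi^+\phi^->0$, then*
$$\phi(x_{k+1})\le\phi(x_0)-3\eta\sqrt{\phi^+\phi^-}\,(1+a/4)^k\qquad\text{for all }k\ge0 .$$
*Moreover, $x_k^\top Ax_k/\|x_k\|^2\to0$ and $\|H_k\|\to\infty$.*

*Proof.* By a change of variables, we may assume that $H_0=I$, that $A$ is diagonal with leading block $\operatorname{diag}(1,-1)$, and that $x_0$ lies in the first two coordinates. The iteration stays in this plane, so we take $n=2$.

By Lemma 2.1, $HA$ always has eigenvalues $\lambda_1$ and $-\lambda_2$ with $\lambda_1,\lambda_2\in[1,2]$. Define
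$$\Delta=\lambda_1\lambda_2=\det H,\qquad \Omega=\det[Bx,g].$$
Write $x=p_1v_1+p_2v_2$ in eigenvectors normalized by $|v_i^\top Av_i|=1$. Then
$$2\phi=p_1^2-p_2^2,\qquad G=\lambda_1p_1^2+\lambda_2p_2^2,\qquad |\Omega|=(\lambda_1^{-1}+\lambda_2^{-1})|p_1p_2| .$$
It follows that $|\Omega_0|=4\sqrt{\phi^+\phi^-}$ and
$$\max\{|\Omega|,\,2|\phi|,\,x^\top Bx\}\le G\le4|\phi|+4|\Omega| . \tag{12}$$

Equation (4) and the Cayley–Hamilton theorem give
$$B_+x=Bx-\frac{2\tau\phi}Gg+tAd,\qquad B_+d=(1-\tau)g+tmAd,\qquad Ad=\operatorname{tr}(HA)\,g+\Delta Bx .$$
All three vectors are combinations of $Bx$ and $g$ whose coefficients are bounded by absolute constants. Therefore
$$\Omega_+=\det[B_+x-\eta B_+d,\ g-\eta Ad]=(1+t\Delta+\epsilon)\,\Omega,$$
where $|\epsilon|$ is at most an absolute constant times $\eta$. Since $t\Delta\ge a/2$, the factor is at least $1+a/4$ for small $\eta_0$. The first claim now follows from (12) and Lemma 2.1.

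Write $\phi_k=\phi(x_k)$. The objective decreases along each step segment, so the iterates eventually stay in one component of $\{\phi<0\}$. There we can write $x_k=\pm\sqrt{2|\phi_k|}\,(\sinh\chi_k,\cosh\chi_k)$ with a fixed sign. Then
$$2\sqrt{\phi_k\phi_{k+1}}\,\sinh(\chi_k-\chi_{k+1})=\det[x_k,x_{k+1}]=-\eta\Delta_k\Omega_k .$$
As $\Omega_k$ has constant sign, $\chi_k$ is monotone.

If $\chi_k$ had a finite limit, then $|\Omega_k|=o(|\phi_{k+1}|)$. By (12), $|\phi_{k+1}|\le|\phi_k|+5\eta(|\phi_k|+|\Omega_k|)$, so $\limsup|\phi_{k+1}/\phi_k|\le1+5\eta$. This contradicts the first claim when $\eta_0<a/20$. Hence $|\chi_k|\to\infty$, which means that $\phi_k/\|x_k\|^2\to0$.

Finally, for large $k$ we have $x_k^\top B_kx_k\le G_k\le3G_{k-1}\le4|\phi_k|/\eta$. Thus $\lambda_{\min}(B_k)\to0$. $\square$

Saddle-free Newton with the same step-size has $\phi(x_k)=(1-\eta)^{2k}\phi^+-(1+\eta)^{2k}\phi^-$. As $\eta\to0$, it needs order $1/\eta$ iterations to achieve a fixed decrease, whereas soft QN needs $O(\log(1/\eta))$. In this regime soft QN does not learn $|A|^{-1}$. Even when started there, its matrix becomes unbounded as the direction of the iterates approaches the cone of zero curvature.

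## 4. Escape in the presence of noise

Gradient errors are amplified by $H_k$, which can be unbounded by Theorem 3.4. The direct estimate $H_k\preceq(1+a)^kH_0$ would only allow errors that are exponentially small in $\mu^{-1/2}$. In this section, we show that $H_k$ stays polynomially bounded until the objective has decreased. This plays the role of the improve-or-localize principle of [6].

### 4.1. Bounding the Hessian inverse approximation

We call $(g',B')$ *$\varepsilon$-close* to $(g,B)$ if $\|g'-g\|_H\le\varepsilon\sqrt G$ and $-\varepsilon B\preceq B'-B\preceq\varepsilon B$.

**Lemma 4.1.** *Let the eigenvalues of $HA$ lie in $[-2,2]$, and let $(g',B')$ be $\varepsilon$-close to $(g,B)$ with $\varepsilon\le\frac12$. Take a step from $(g',B')$ with $y'=As'+\xi$, where $\|\xi\|_H\le\varepsilon\sqrt G$. The result is $C\varepsilon$-close to the result of an exact step from $(g,B)$.*

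*Proof.* By invariance, assume $B=I$ and $\|g\|=1$, so that $\|A\|\le2$. The step consists of a fixed number of sums, products, inversions and square roots. All arguments are bounded, and those of the inversions and square roots are uniformly positive. The step is therefore Lipschitz in $(g',B',\xi)$ in the Euclidean and spectral norms, with a constant independent of $n$. Lemma 2.1(a) converts the estimate to the norms of the new state. $\square$

Consider a state whose eigenvalues lie in $[-2,2]$ and for which $\nu:=-\lambda_{\min}(HA)\in(0,\frac14]$. Define
$$E=A+4\nu B,\qquad h=g^\top E^{-1}g,\qquad X=h/G .$$
Then
$$3\nu B\preceq E\preceq3B,\qquad \tfrac13\le X\le\tfrac1{3\nu}. \tag{13}$$
The next lemma shows that any shrinking of $E$ is paid for by growth of the gradient along the lowest eigenvector. Its proof uses a secular equation, in the manner of [4].

**Lemma 4.2.** *There is a constant $\nu_*>0$ with the following property. Let $\nu\le\nu_*$, and let $v$ satisfy*
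$$v^\top Bv=1,\qquad \omega:=(g^\top v)^2>0,\qquad \|(A+\nu B)v\|_H\le\varepsilon\nu,\qquad \varepsilon\le\frac{\tau\omega}{8G}.$$
*Let bars denote quantities after an exact step, with $\bar v$ a normalized lowest eigenvector. Then $\nu<\bar\nu<2\nu$ and*
$$\bar\nu\bar\omega\ge\Big(1-\frac{C\varepsilon G}\omega\Big)e^{\tau\nu X/2}\,\nu\omega,\qquad \bar h\le e^{C\nu X-\eta/X}h,\qquad \bar E\succeq e^{-C\nu X}E . \tag{14}$$

*Proof.* Assume $B=I$. For $\nu<\sigma\le4\nu$, let $F(\sigma)=g^\top(A+\sigma I)^{-1}g$. Cauchy–Schwarz and $A\succeq-\nu I$ give
$$\frac{\omega}{\sigma-\nu+\varepsilon\nu}\le F(\sigma)\le\frac G{\sigma-\nu}. \tag{15}$$
Apply Lemma 3.1 with $w=(A+\sigma I)^{-1}g$, $q=1$ and $r=-F(\sigma)/G$. By (8) and (15), $q_+<0$ for $\sigma$ close to $\nu$, and $q_+>0$ at $\sigma=2\nu$. Choose $\sigma\in(\nu,2\nu)$ with $q_+=0$. By (8),
$$\tfrac12\le\sigma\tau F(\sigma)/G\le2 . \tag{16}$$

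It follows that $q+\sigma r<0$. By (7), $\beta<0$ and $|u_+|\ge F(\sigma)$. In particular, $w_+\ne0$ is an eigenvector of $\bar HA$ with eigenvalue $-\sigma$. There is at most one eigenvalue below $-\nu$, because $A+\nu\bar B\succeq-\nu\tau gg^\top/G$. Hence $\bar\nu=\sigma$.

For small $\nu_*$, (9) and (16) give $W_+\le W\le F(\sigma)/(\sigma-\nu)$. Therefore
$$\bar\omega=u_+^2/W_+\ge(\sigma-\nu)F(\sigma). \tag{17}$$
By (16), $h/F(\sigma)\ge\tau\nu X/2$. The resolvent identity and Cauchy–Schwarz now give
$$\begin{aligned}e^{-\tau\nu X/2}F(\sigma)\ge F(\sigma)-h&=(4\nu-\sigma)\,g^\top\big[(A+\sigma I)(A+4\nu I)\big]^{-1}g\\ &\ge\frac{(4\nu-\sigma)\,\omega}{(\sigma-\nu+\varepsilon\nu)(3+\varepsilon)\nu}.\end{aligned}$$
We have $\sigma(4\nu-\sigma)\ge3\nu^2$, and (15)–(16) imply
$$\frac{\sigma-\nu}{\sigma-\nu+\varepsilon\nu}\ge1-\frac{2\varepsilon G}{\tau\omega}.$$
Combining these estimates with (17) proves the first inequality in (14).

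Next, apply Lemma 3.1 with shift $4\nu$, $q=1$ and $r=-X$. By (13), $4\nu\tau X\le\frac4{15}$ and $\nu\le3\nu X$. Hence (8) gives
$$q_+\ge e^{-C\nu X},\qquad -u_+\le h(1+C\nu-\eta/X).$$
Since $\bar h\le\bar g^\top(A+4\nu\bar B)^{-1}\bar g=-u_+/q_+$, the second inequality follows. The third follows from
$$\bar E\succeq A+4\nu\bar B\succeq E-4\nu\tau gg^\top/G\succeq(1-4\nu\tau X)E. \qquad\square$$

### 4.2. Escape guarantees

We first consider a quadratic with observed gradients $g_k=\nabla\phi(x_k)+n_k$. The errors $n_k$ may be chosen adversarially.

**Theorem 4.3 (Bounded noise).** *There are constants $\mu_1\in(0,1)$, $C_1$ and $C_2$ with the following property. Let $H_0=I$, $\|A\|\le1$ and $\lambda_{\min}(A)=-\mu\in[-\mu_1,0)$. Suppose that a corresponding unit eigenvector $v_0$ has $(g_0^\top v_0)^2\ge\delta\|g_0\|^2>0$. Let $T\ge1$ and $N=T/(\mu\delta)$, and assume that*
$$\|n_k\|\le N^{-C_2}\|g_0\|\quad\text{whenever}\quad\|x_k-x_0\|\le N^{C_1}\|g_0\| .$$
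*Then there is $K\le C\mu^{-1/2}\log N$ such that $x_0,\dots,x_K$ lie in this ball and*
$$\phi(x_K)\le\phi(x_0)-T\|g_0\|^2 .$$

*Proof.* Assume $G_0=1$ and set $T'=2T/\eta$. Decrease $\nu_*$ so that $\nu_*\le\min\{\mu_0/2,\frac1{10}\}$. By taking $\mu_1\le\nu_*$ small, we may assume that $N$ exceeds any given constant. Call $k$ *early* if $k\le N$, and if $G_j<T'$ and $\nu_j\le\nu_*$ for all $j\le k$. The index $0$ is early.

*Step 1: estimates during the early phase.* For $k\ge1$, let $v_k$ be the lowest eigenvector after an exact step from $(g_{k-1},B_{k-1})$, normalized by $v_k^\top B_kv_k=1$. Put
$$\omega_k=(g_k^\top v_k)^2,\qquad \Sigma_k=\sum_{j<k}\nu_jX_j .$$
We claim that the following holds whenever all indices below $k$ are early. The eigenvalues of $H_kA$ lie in $[-2,2]$, we have $\nu_k\ge\mu/2$ and $\|(A+\nu_kB_k)v_k\|_{H_k}\le N^{-5}\nu_k$, and
$$\begin{gathered}\nu_k\omega_k\ge\tfrac12\mu\delta\,e^{\tau\Sigma_k/2},\qquad E_k\succeq\tfrac12e^{-C\Sigma_k}E_0,\\ h_k\le2h_0\exp\Big(C\Sigma_k-\eta\sum_{j<k}X_j^{-1}\Big),\qquad G_k\le4T' .\end{gathered} \tag{18}$$

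This is true for $k=0$. Suppose that it holds up to $k$. Since $\nu_k\omega_k\le\omega_k\le G_k$, the estimates (18) and (13) imply
$$\Sigma_k\le C\log N,\qquad \omega_k/G_k\ge c/N,\qquad G_k\ge\frac1{2N},\qquad \|H_k\|\le N^{C_0}, \tag{19}$$
where $C_0$ does not depend on $C_1$ or $C_2$. As $\|s_j\|^2\le\|H_j\|G_j$, the iterates up to $x_{k+1}$ lie in the ball if $C_1$ is large. If $C_2$ is large, both $\|n_k\|_{H_k}$ and $\|n_{k+1}\|_{H_k}$ are then at most $\varepsilon\sqrt{G_k}$ with $\varepsilon\le N^{-6}$.

Now let $k$ be early. Lemma 4.2 applies, and the loss factor in (14) is $1-O(N^{-4})$. By Lemma 4.1, the actual next state is $C\varepsilon$-close to the exact one. Passing from the exact state to the actual one has the following effects.

- The quantities $\nu$, $G$ and the spectral radius of $HA$ change by factors $1+O(\varepsilon)$. By (13), so does $E$ in the semidefinite order.
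- The quantity $\omega$ changes by a factor $1+O(\varepsilon\sqrt N)$, because $\bar\omega/\bar G\ge c/N$.
- The quantity $h$ changes by a factor $1+O(\varepsilon/\sqrt\mu)$, again by (13).
- The residual of $v_{k+1}$ is $O(\varepsilon\nu_{k+1})$, because $(A+\nu_{k+1}B_{k+1})\bar v=(\nu_{k+1}B_{k+1}-\bar\nu\bar B)\bar v$.

Over at most $N+1$ steps, the accumulated error factors lie in $[0.9,1.1]$. By Lemma 2.1, an exact step does not increase the maximum of $\frac32$ and the spectral radius, and it multiplies $G$ by at most $3$. Together with (14), this proves the claim for $k+1$.

*Step 2: length of the early phase.* We have $h_0\le1/\mu$ and $h_k\ge G_k/3\ge1/(6N)$. Thus (18)–(19) give $\sum_{j<k}X_j^{-1}\le C\log N$. By Cauchy–Schwarz,
$$k^2\le\sum_{j<k}X_j\sum_{j<k}X_j^{-1}\le\frac{2\Sigma_k}\mu\,C\log N\le\frac{C\log^2N}\mu .$$
The first index $k_*$ that is not early therefore satisfies $k_*\le C\mu^{-1/2}\log N<N$. Hence $G_{k_*}\ge T'$ or $\nu_{k_*}>\nu_*$.

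*Step 3: the final phase.* Suppose that $\nu_{k_*}>\nu_*$. The exact step from iteration $k_*-1$ leads to a state with
$$\bar\nu\in[\nu_*/2,2\nu_*],\qquad \bar\omega/\bar G\ge c/N,\qquad \bar G\ge c/N .$$
By Theorem 3.2, the exact iteration from this state reaches $G\ge2T'$ in $J\le C\log N$ steps. By Lemma 2.1, the quantities $G$, $1/G$ and $\|H\|$ are at most $N^C$ along this run.

Lemma 4.1 amplifies errors by at most $C^{J+1}$ over these steps, which is again a fixed power of $N$. Choose $C_1$ and then $C_2$ large enough. Induction on these $J$ steps shows that the actual run stays in the ball and remains $\frac1{100}$-close to the exact run. It therefore reaches $G\ge T'$.

In either case, $G_k\ge T'$ for some $k\le C\mu^{-1/2}\log N$. With $C_1,C_2$ as above, $x_{k+1}$ is also in the ball. For every $j\le k$ we have $|m_j|\le3$ and $\|n_j\|_{H_j}\le\frac18\sqrt{G_j}$, so
$$\phi(x_{j+1})-\phi(x_j)=(g_j-n_j)^\top s_j+\tfrac12s_j^\top As_j\le-\tfrac12\eta G_j .$$
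Taking $K=k+1$ completes the proof. $\square$

For a general smooth function, we treat the Taylor remainder as part of the noise. As in [5], a single random perturbation supplies the initial overlap.

**Assumption 1.** The Hessian of $\phi$ is $M$-Lipschitz, and every gradient error has norm at most $e_g$.

**Theorem 4.4 (Non-quadratic objectives).** *Let Assumption 1 hold, and let $\bar x$ and $\rho>0$ satisfy*
$$\|\nabla^2\phi(\bar x)\|\le L,\qquad \lambda_{\min}(\nabla^2\phi(\bar x))=-L/\kappa<0,\qquad \|\nabla\phi(\bar x)\|\le L\rho .$$
*Set $H_0=(\mu_1/L)I$ and draw $x_0$ uniformly from the ball of radius $\rho$ around $\bar x$. Let $0<p\le\frac12$ and $Q=n\kappa/p$. There is a constant $C_3$ such that if*
$$M\rho\le LQ^{-C_3},\qquad e_g\le L\rho\,Q^{-C_3},$$
*then, with probability at least $1-p$,*
$$\phi(x_K)\le\phi(\bar x)-L\rho^2\qquad\text{for some }K\le C\sqrt\kappa\,\log Q .$$

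*Proof.* Multiplying $\phi$, the errors and $B_0$ by $\mu_1/L$ leaves the iterates unchanged. We may thus assume $L=\mu_1$, $H_0=I$ and $\mu=\mu_1/\kappa$.

Let $\hat\phi$ be the second-order Taylor polynomial at $\bar x$, and let $v$ be a unit lowest eigenvector of its Hessian. The density of $v^\top(x_0-\bar x)$ is at most $\sqrt n/\rho$. Hence, with probability at least $1-p$,
$$|v^\top\nabla\hat\phi(x_0)|=|v^\top\nabla\phi(\bar x)-\mu v^\top(x_0-\bar x)|\ge\frac{\mu\rho p}{2\sqrt n}.$$
On this event, and for large $C_3$, we have $c\rho/Q\le|v^\top g_0|\le\|g_0\|\le3\rho$.

Choose $\delta=cQ^{-2}$ below the overlap, and choose $T=CQ^2$ so that $T\|g_0\|^2\ge4\rho^2$. Then $N\le Q^C$. The ball of Theorem 4.3 lies within distance $R=(1+3N^{C_1})\rho$ of $\bar x$. On it, the observed gradients differ from $\nabla\hat\phi$ by at most $e_g+MR^2/2$, and $|\phi-\hat\phi|\le MR^3/6$. For large $C_3$, these bounds are at most $N^{-C_2}\|g_0\|$ and $\rho^2$, respectively.

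Since $\hat\phi(x_0)\le\phi(\bar x)+\frac32\rho^2$, Theorem 4.3 applied to $\hat\phi$ gives
$$\phi(x_K)\le\phi(\bar x)+\tfrac32\rho^2-4\rho^2+\rho^2\le\phi(\bar x)-L\rho^2. \qquad\square$$

**Remark 1.** Theorem 4.4 has the same $\sqrt\kappa$ dependence as the methods of [1, 6, 13], although none of $a$, $\eta$ and $H_0$ depends on $\kappa$. The exponent $C_3$ has not been optimized, so we do not claim their global complexity for finding second-order stationary points. The theorem also requires the noise to be small relative to the perturbation. The penalty (2) grows as the gradient shrinks and is not intended for regimes in which noise dominates.

## 5. Conclusion

We have shown that normalizing its penalty makes soft QN an accelerated method for escaping strict saddles. On quadratics, it discovers negative curvature at the optimal Krylov rate and then descends at a geometric rate independent of the Hessian. The escape guarantee persists for smooth objectives and polynomially small adversarial noise. With short steps, the method outperforms saddle-free Newton by following the cone of zero curvature.

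Our analysis uses a fixed step-size, a small normalized penalty and the full matrix update. It remains open whether the same rate holds in the BFGS limit $a\to\infty$, with limited memory, or for the structured updates of [7].
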